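\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{\large\textbf{Schr\"odinger--F\"ollmer Sampler:\\
Error Bounds without Stochastic Calculus}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schr\"odinger--F\"ollmer sampler (SFS) draws approximate samples from a
distribution on $\R^p$ by taking $K$ Gaussian steps. Huang et al.\ proved that
its Wasserstein error is $\mathcal O(\sqrt{p/K})$ by comparing it with a
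diffusion. We give a short proof in which no continuous-time process appears.
There is an explicit $K$-step Markov chain that ends exactly at the target, and
SFS replaces each of its transitions by a Gaussian with the same mean. Two
integrations by parts bound the cost of one replacement, and the costs add in
squares. The argument needs only Lipschitz continuity of the drift in space,
and it yields the sharp order $\sqrt p/K$. The bounds for a Monte Carlo drift
follow without convexity or an upper bound on the density ratio.

\medskip\noindent{\bf KEY WORDS}: Integration by parts, Quantile coupling,
Schr\"odinger--F\"ollmer sampler, Wasserstein distance.
\end{abstract}

\section{Introduction}

Most algorithms for sampling from an unnormalized distribution $\mu$ on $\R^p$
run a Markov chain until it is close to equilibrium. The
Schr\"odinger--F\"ollmer sampler (SFS) of \citet{huang} works on a fixed time
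horizon instead. Let $f$ be the density of $\mu$ relative to $N(0,\bI_p)$, and
put
\begin{equation}\label{drift}
Q_tf(x)=\E f(x+\sqrt t\,Z),\qquad b(x,t)=\nabla\log Q_{1-t}f(x),
\end{equation}
where $Z\sim N(0,\bI_p)$. With $s=1/K$ and $t_k=ks$, the sampler starts at
$Y_{t_0}=0$ and iterates
\begin{equation}\label{sfs}
Y_{t_{k+1}}=Y_{t_k}+s\,b(Y_{t_k},t_k)+G_{k+1},\qquad k=0,\dots,K-1,
\end{equation}
where $G_1,\dots,G_K$ are independent $N(0,s\bI_p)$ vectors.

The main theorem of \citet[Theorem 4.1]{huang} states that
$W_2(\Law(Y_{t_K}),\mu)\le\mathcal O(\sqrt{ps})$ when $b$ has linear growth, is
Lipschitz in $x$ and is $\frac12$-H\"older in $t$. Its proof solves the equation
$dX_t=b(X_t,t)\,dt+dB_t$ and identifies the transition density of the solution
to show that $X_1\sim\mu$. It then bounds the moments of $X$, bounds the
increments of $X$, and compares $X$ with \eqref{sfs}. Later analyses obtain
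better rates through a finer study of the same diffusion \citep{wang,koike}.

The theorem itself concerns only the finite recursion \eqref{sfs} and the
measure $\mu$, and we show that the diffusion can be left out. This note makes
three contributions.
\begin{enumerate}[(i)]
\item We prove the theorem from first principles in about a page and a half.
The ingredients are a telescoping product, a quantile coupling and the
inequality $\lambda+1/\lambda\ge2$.
\item The proof uses neither the growth condition nor any regularity in time.
If $b$ is $C_1$-Lipschitz in $x$, it gives
$W_2(\Law(Y_{t_K}),\mu)\le C_1e^{C_1}\sqrt p\,s$. \citet{koike} obtained a bound
of this form by It\^o calculus, so the novelty lies in the proof.
\item One further lemma gives the Monte Carlo bounds of
\citet[Theorems 4.2 and 4.3]{huang}, for both of their drift estimators and
under fewer assumptions.
\end{enumerate}

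Section \ref{method} introduces the exact chain and the algorithms, and Section
\ref{compare} compares them for Gaussian targets. The error bounds are stated in
Section \ref{theory}. Section \ref{related} discusses earlier work and Section
\ref{conclusion} concludes. The proofs are in Appendix \ref{append}, where
Sections \ref{A1}--\ref{A3} form the complete proof of the main theorem.

We write $\|\cdot\|$ for the Euclidean norm and
$\|X\|_{L_2}=(\E\|X\|^2)^{1/2}$. The distance $W_2(\nu_1,\nu_2)$ is the infimum
of $\|X-Y\|_{L_2}$ over all pairs with $X\sim\nu_1$ and $Y\sim\nu_2$. The density
of $N(0,s\bI_p)$ is $\varphi_s$, the distribution function of $N(0,1)$ is
$\Phi$, and $u_{<i}=(u_1,\dots,u_{i-1})$.

\section{Schr\"odinger--F\"ollmer sampler}\label{method}

As in \citet{huang}, the drift \eqref{drift} is taken to be defined on all of
$\R^p\times[0,1]$. That is, $Q_{1-t}f$ is finite, positive and differentiable in
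$x$. Keeping their label, we assume that
\begin{equation}\label{C2}
\|b(x,t)-b(y,t)\|\le C_1\|x-y\|,\qquad x,y\in\R^p,\ t\in[0,1].\tag{C2}
\end{equation}

\subsection{An exact chain in discrete time}

Let $h_k=Q_{1-t_k}f$. Since $h_k=h_{k+1}*\varphi_s$, the function
\begin{equation}\label{kernel}
q_k(x,y)=\frac{h_{k+1}(y)}{h_k(x)}\,\varphi_s(y-x)
\end{equation}
is a probability density in $y$. From now on, $(X_{t_k})_{k=0}^K$ denotes the
Markov chain with $X_{t_0}=0$ and transition densities $q_0,\dots,q_{K-1}$.

\begin{proposition}\label{chain}
The chain satisfies $X_{t_K}\sim\mu$. Given $X_{t_k}=x$, the vector
$X_{t_{k+1}}$ has mean $x+s\,b(x,t_k)$ and covariance matrix
$s\bI_p+s^2\nabla_xb(x,t_k)$.
\end{proposition}

\begin{remark}
A step of \eqref{sfs} therefore replaces $q_k(x,\cdot)$ by a Gaussian with
exactly the same mean. Both steps use the same value $b(x,t_k)$, so we never
have to compare the drift at two different times.
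\end{remark}

\subsection{SFS with exact and Monte Carlo drift}

We call the recursion \eqref{sfs} \emph{Algorithm 1}. Suppose now that we can
only evaluate a positive multiple $g$ of $f$. \emph{Algorithm 2} generates
$\widetilde Y_{t_k}$ by the same recursion, with $b$ replaced by one of the
estimators
\begin{align}
\tilde b_m(x,t)&=\frac{\sum_{j=1}^m\nabla g(x+\sqrt{1-t}\,Z_j)}
{\sum_{j=1}^m g(x+\sqrt{1-t}\,Z_j)},\label{est1}\\
\tilde b_m(x,t)&=\frac{\sum_{j=1}^m Z_j\,g(x+\sqrt{1-t}\,Z_j)}
{\sqrt{1-t}\,\sum_{j=1}^m g(x+\sqrt{1-t}\,Z_j)}.\label{est2}
\end{align}
Here $Z_1,\dots,Z_m$ are independent $N(0,\bI_p)$ vectors, drawn afresh at each
step.

\section{Comparison with the exact chain for Gaussian targets}\label{compare}

If $\mu=N(0,\bI_p)$, then $h_k\equiv1$ and the exact chain is SFS itself.

If $\mu=N(0,2\bI_p)$, then $Q_{1-t}f(x)\propto\exp\{\|x\|^2/(2+2t)\}$. Hence
$b(x,t)=x/(1+t)$, and \eqref{C2} holds with $C_1=1$. Put
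$a_k=(1+t_{k+1})/(1+t_k)$. The exact step from $x$ has law
$N(a_kx,a_ks\bI_p)$, while the SFS step has law $N(a_kx,s\bI_p)$. Iterating the
latter gives $Y_{t_K}\sim N(0,v\bI_p)$, where
\[
v=s\sum_{k=1}^K\frac4{(1+t_k)^2}\le\int_0^1\frac{4\,dt}{(1+t)^2}-\frac s2
=2-\frac s2,
\]
because the integrand has derivative at most $-1$. Comparing $L_2$-norms, we
obtain
\begin{equation}\label{lower}
W_2(\Law(Y_{t_K}),\mu)\ge\sqrt p\,(\sqrt2-\sqrt v)\ge\sqrt p\,s/6.
\end{equation}

\section{Theoretical properties}\label{theory}

\subsection{Error bound for Algorithm 1}

\begin{theorem}\label{th1}
If \eqref{C2} holds, then for every $p\ge1$ and $K\ge1$,
\[
W_2(\Law(Y_{t_K}),\mu)\le C_1e^{C_1}\sqrt p\,s .
\]
\end{theorem}

\begin{remark}
Theorem 4.1 of \citet{huang} assumes
\begin{align}
\|b(x,t)\|^2&\le C_0(1+\|x\|^2),\tag{C1}\\
\|b(x,t)-b(y,t')\|&\le C_1\big(\|x-y\|+|t-t'|^{1/2}\big),\tag{C3}
\end{align}
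and bounds the error by $\sqrt{ps}$ times a constant depending only on $C_0$ and
$C_1$. Since (C3) implies \eqref{C2} and $s\le\sqrt s$, Theorem \ref{th1}
contains that result in full. By \eqref{lower}, the order $\sqrt p\,s$ is
optimal for fixed $C_1=1$. For a particular family of targets, $C_1$ may of
course grow with $p$.
\end{remark}

\subsection{Error bound for Algorithm 2}

\begin{theorem}\label{th2}
Assume \eqref{C2}. Suppose that $g$ is $\gamma$-Lipschitz and $g\ge\xi>0$, and
put $r=\gamma/\xi$. For either estimator and all $p,K,m\ge1$,
\[
W_2(\Law(\widetilde Y_{t_K}),\mu)\le
e^{C_1}\Big[C_1\sqrt p\,s+(1+r)(2+r)\sqrt{p/m}\,\Big].
\]
For the estimator \eqref{est1}, the second term in the brackets can be replaced
by $r(1+r)/\sqrt m$.
\end{theorem}

\begin{remark}
This contains Theorems 4.2 and 4.3 of \citet{huang}. The first gives
$\mathcal O(\sqrt{ps}+\sqrt{p/\log m})$, and the second gives
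$\mathcal O(\sqrt{ps}+\sqrt{p/m})$ when $g$ is bounded above. Both also assume
that $-\log Q_{1-t}f$ is strongly convex. It is important not to use that
assumption: it makes $b$ unbounded, whereas the conditions on $g$ give
$\|b\|\le r$.
\end{remark}

\section{Related work}\label{related}

The diffusion behind SFS is due to \citet{follmer}, and \citet{tzen} studied its
use for sampling. After \citet{huang}, \citet{jiao} removed the convexity
assumption, keeping the same rates and the same moment, increment and truncation
lemmas. \citet{wang} proved the bound $\mathcal O(ps+\sqrt{p/m})$ under further
smoothness of the drift, for a variant that reuses one Monte Carlo sample.

The result closest to Theorem \ref{th1} is Theorem 3.1 of \citet{koike}. It
treats denoising diffusion models as discretized F\"ollmer processes, on general
grids and with inexact scores. For a constant Lipschitz bound, its
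discretization term is essentially the bound of Theorem \ref{th1}. That paper
also gives Gaussian lower bounds like \eqref{lower}. Its proof shows that the
local errors are centered by using the martingale property of the drift along
the diffusion, and measures them through a stochastic integral representation.
The principle that centered local errors add in squares is classical
\citep{milstein}, and is also used for diffusion samplers by \citet{arsenyan}
and \citet{beyler}. We borrow it from this literature.

The analyses of SFS above and that of \citet{koike} all rest on the theorem that
the F\"ollmer diffusion exists and has terminal law $\mu$, and then require
estimates along that diffusion. Here the terminal law is read off from a
telescoping product, the local errors are centered because the means agree, and
Lemma \ref{couple} is the only local estimate.

The individual tools are not new. The kernel \eqref{kernel} is Doob's
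$h$-transform of a Gaussian random walk. Comparing exact and Gaussian
transitions in discrete time is familiar for diffusion models; see \citet{li}
for bounds in total variation. The coupling in Lemma \ref{couple} is that of
\citet{rosenblatt} and \citet{knothe}. A $W_2$ bound of the same size follows by
combining the inequalities of \citet{talagrand} and \citet{gross}. Our direct
proof uses neither, but it is modeled on Talagrand's use of quantile maps and on
the computation with $\lambda+1/\lambda-2$ in \citet{bolley}. We are not aware
of an earlier analysis of SFS that combines these tools in this way.

\section{Conclusion}\label{conclusion}

SFS is obtained from an exact finite Markov chain by making each transition
Gaussian while keeping its mean. This description is enough to prove the error
bounds of \citet{huang} without stochastic calculus, and with the sharp order in
$p$ and $s$. The argument relies on \eqref{C2} up to time one, and its constant
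is exponential in $C_1$. It does not directly cover targets whose densities
vanish, for which \citet{huang} propose mixing with a Gaussian.

\appendix
\section{Appendix}\label{append}

\subsection{Proof of Proposition \ref{chain}}\label{A1}

\begin{proof}
We have $h_K=f$ and $h_0(0)=\E f(Z)=1$. With $x_0=0$, the joint density of
$X_{t_1},\dots,X_{t_K}$ therefore telescopes:
\[
\prod_{k=0}^{K-1}q_k(x_k,x_{k+1})=f(x_K)\prod_{k=0}^{K-1}\varphi_s(x_{k+1}-x_k).
\]
Integrating out $x_1,\dots,x_{K-1}$ leaves $f\varphi_1$, the density of $\mu$.

Completing the square in \eqref{kernel} gives, for every $\theta\in\R^p$,
\[
\log\int e^{\theta^\top(y-x)}q_k(x,y)\,dy
=\frac s2\|\theta\|^2+\log h_k(x+s\theta)-\log h_k(x).
\]
This cumulant generating function is finite everywhere, hence smooth. Its
gradient and Hessian at $\theta=0$ are $s\,b(x,t_k)$ and
$s\bI_p+s^2\nabla_xb(x,t_k)$.
\end{proof}

\subsection{Preliminary lemma for Theorem \ref{th1}}\label{A2}

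\begin{lemma}\label{couple}
Let $\eta$ be a centered, square-integrable random vector with density
$\rho=e^\psi\varphi_s$, where $\nabla\psi$ is $C_1$-Lipschitz. Define $G=T(\eta)$
by matching conditional quantiles:
\begin{equation}\label{quantile}
T_i(u)=\sqrt s\,\Phi^{-1}\big(P(\eta_i\le u_i\mid\eta_{<i}=u_{<i})\big),
\qquad i=1,\dots,p.
\end{equation}
Then $G\sim N(0,s\bI_p)$ and $\|\eta-G\|_{L_2}\le C_1s\,\|\eta\|_{L_2}$.
\end{lemma}

\begin{proof}
Given $\eta_{<i}$, which determines $G_{<i}$, the variable $G_i$ has law
$N(0,s)$. Thus $G\sim N(0,s\bI_p)$. The conditional densities of $\eta$ are
positive, so $u_i\mapsto T_i(u)$ and its inverse are increasing and locally
absolutely continuous. Put $\lambda_i=\partial_iT_i(\eta)>0$.

We integrate by parts twice. The first time, we integrate in $u_i$ against
$\rho$, noting that $-\partial_i\log\rho=u_i/s-\partial_i\psi$. The second time,
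we fix $\eta_{<i}$, regard $\eta_i$ as a function of $G_i$ with derivative
$1/\lambda_i$, and integrate against $N(0,s)$. This gives
\begin{align*}
\E\big[(\eta_i-G_i)\big(\eta_i/s-\partial_i\psi(\eta)\big)\big]&=\E[1-\lambda_i],\\
\E\big[(\eta_i-G_i)\,G_i/s\big]&=\E[1/\lambda_i-1].
\end{align*}
(Each term has the form $-\int Aw'=\int A'w$ with $A$ increasing and $w>0$.
Since $\eta$, $G$ and $\nabla\psi(\eta)$ lie in $L_2$, both $Aw$ and $Aw'$ are
integrable on almost every line. So the boundary term $Aw$ tends to zero along
some sequences going to $\pm\infty$, and monotone convergence applies to
$\int A'w$.)

Subtract the second identity from the first. Since $\lambda_i+1/\lambda_i\ge2$,
\[
\E(\eta_i-G_i)^2\le s\,\E[(\eta_i-G_i)\,\partial_i\psi(\eta)].
\]
Summing over $i$ and using $\E(\eta-G)=0$, we conclude that
\[
\|\eta-G\|_{L_2}^2
\le s\,\E\big[(\eta-G)^\top\big(\nabla\psi(\eta)-\nabla\psi(0)\big)\big]
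\le C_1s\,\|\eta-G\|_{L_2}\|\eta\|_{L_2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th1}}\label{A3}

\begin{proof}
Let $\mathcal F_k=\sigma(X_{t_0},\dots,X_{t_k})$ and $a=1+C_1s$. Define
$\eta_{k+1}$ by
\[
X_{t_{k+1}}=X_{t_k}+s\,b(X_{t_k},t_k)+\eta_{k+1}.
\]
Condition on $\mathcal F_k$, and write $x=X_{t_k}$ and $\beta=b(x,t_k)$. By
Proposition \ref{chain} and \eqref{C2}, the vector $\eta_{k+1}$ is centered and
its second moment is at most $aps$. By \eqref{kernel}, its density is
$e^\psi\varphi_s$, where
\[
\psi(u)=\log h_{k+1}(x+s\beta+u)-\beta^\top u+\text{constant}.
\]
By \eqref{C2}, $\nabla\psi$ is $C_1$-Lipschitz. Lemma \ref{couple} thus provides
a vector $G_{k+1}$ with conditional law $N(0,s\bI_p)$ such that
\begin{equation}\label{local}
\E[\eta_{k+1}-G_{k+1}\mid\mathcal F_k]=0,\qquad
\E\|\eta_{k+1}-G_{k+1}\|^2\le aC_1^2ps^3 .
\end{equation}
Formula \eqref{quantile} makes $G_{k+1}$ a measurable function of
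$(X_{t_k},X_{t_{k+1}})$. Hence $G_1,\dots,G_K$ are independent $N(0,s\bI_p)$
vectors, and we may use them as the noise in \eqref{sfs}. Then
$\Delta_k=X_{t_k}-Y_{t_k}$ satisfies $\Delta_0=0$ and
\[
\Delta_{k+1}=\big\{\Delta_k+s\,b(X_{t_k},t_k)-s\,b(Y_{t_k},t_k)\big\}
+\big\{\eta_{k+1}-G_{k+1}\big\}.
\]
The first term is $\mathcal F_k$-measurable and has norm at most
$a\|\Delta_k\|$. By \eqref{local} the two terms are orthogonal in $L_2$, so
\[
\E\|\Delta_{k+1}\|^2\le a^2\,\E\|\Delta_k\|^2+aC_1^2ps^3 .
\]
Since $X_{t_K}\sim\mu$, iteration gives
\[
W_2^2(\Law(Y_{t_K}),\mu)\le\E\|\Delta_K\|^2\le Ka^{2K}C_1^2ps^3
\le C_1^2e^{2C_1}ps^2.\qedhere
\]
\end{proof}

\subsection{Preliminary lemma for Theorem \ref{th2}}

In this part only, we use the Gaussian Poincar\'e inequality
\citep[Section 4.1]{bgl}: if $Z$ is a standard normal vector and $F$ is a real
$C^1$ function with $F(Z)\in L_2$, then $\Var F(Z)\le\E\|\nabla F(Z)\|^2$.

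\begin{lemma}\label{mc}
Under the assumptions of Theorem \ref{th2}, for all $x\in\R^p$ and $t\in[0,1)$,
\[
\|\tilde b_m(x,t)-b(x,t)\|_{L_2}\le\delta(t):=
\begin{cases}
(r+r^2)/\sqrt m&\text{for \eqref{est1}},\\
\big((1-t)^{-1/2}+3r+r^2\big)\sqrt{p/m}&\text{for \eqref{est2}}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Put $\sigma=\sqrt{1-t}$ and $b=b(x,t)$. Let $g_j$ and $\nabla g_j$ be the values
of $g$ and $\nabla g$ at $x+\sigma Z_j$, and let a bar denote the average over
$j$. The vector $d=\E\nabla g_1$ equals $b\,\E g_1$, so $\|d\|\le\gamma$ and
$\|b\|\le r$. The Poincar\'e inequality gives $\Var\,g_1\le\sigma^2\gamma^2$.
Since $\bar g\ge\xi$, every random vector $D$ satisfies
\begin{equation}\label{ratio}
\Big\|\frac D{\bar g}-b\Big\|_{L_2}
=\Big\|\frac{(D-d)-(\bar g-\E g_1)\,b}{\bar g}\Big\|_{L_2}
\le\frac{\|D-d\|_{L_2}}\xi+\frac{r^2}{\sqrt m}.
\end{equation}
For \eqref{est1}, take $D=\overline{\nabla g}$, which satisfies
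$\|D-d\|_{L_2}\le\gamma/\sqrt m$.

The estimator \eqref{est2} equals $\bar Z/\sigma+D/\bar g$, where
$D=(\overline{Zg}-\bar Z\bar g)/\sigma$. Integration by parts gives
$\E[Z_1g_1]=\sigma d$, so $\E D=(1-1/m)d$. With $e_i$ the $i$th unit vector,
\[
\nabla_{Z_j}D_i=\frac1m\Big[\frac{g_j-\bar g}\sigma\,e_i
+(Z_j-\bar Z)_i\,\nabla g_j\Big].
\]
Each of the two terms in the brackets has $L_2$-norm at most $\gamma$. The
Poincar\'e inequality on $\R^{mp}$ then gives $\Var\,D_i\le4\gamma^2/m$, and so
\[
\|D-d\|_{L_2}\le2\gamma\sqrt{p/m}+\gamma/m\le3\gamma\sqrt{p/m}.
\]
The claim follows from \eqref{ratio} and $\|\bar Z\|_{L_2}=\sqrt{p/m}$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

\begin{proof}
Run the two algorithms with the same $G_1,\dots,G_K$. The sample drawn at step
$k$ is independent of $\widetilde Y_{t_k}$, so \eqref{C2} and Lemma \ref{mc}
give
\[
\|\widetilde Y_{t_{k+1}}-Y_{t_{k+1}}\|_{L_2}
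\le(1+C_1s)\|\widetilde Y_{t_k}-Y_{t_k}\|_{L_2}+s\,\delta(t_k).
\]
As $\delta$ is nondecreasing,
$\|\widetilde Y_{t_K}-Y_{t_K}\|_{L_2}\le e^{C_1}\int_0^1\delta(t)\,dt$. The
integral equals $r(1+r)/\sqrt m$ for \eqref{est1} and $(1+r)(2+r)\sqrt{p/m}$ for
\eqref{est2}. Both bounds now follow from Theorem \ref{th1} and the triangle
inequality.
\end{proof}

\end{document}
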